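# State Complexity of Quasi-Recurrences

Claude

*Autonomous unpublished manuscript*

## Abstract

Several recurrent neural networks can be rewritten as weighted finite-state automata (WFSAs), but the automata may be very large. Peng et al. (2018) recover each dimension of a single-layer quasi-recurrent network (QRNN) with window $K$ and vocabulary $\Sigma$ using $O(|\Sigma|^{K-1})$ states. We show that this is optimal for almost all weights when the embeddings are distinct, and far from optimal once a small error is allowed. Suppose that pre-activations are bounded by $B$, and that a real-weighted WFSA must be within $\varepsilon$ of the hidden state on every string of every length. For $10^{-K}\le\varepsilon\le1/10$ and $B$ at least a large constant times $\log^2(K/\varepsilon)$, we prove that the number of states needed, in the worst case over all vocabularies, is
$$2^{\Theta\left(\sqrt{K\log(1/\varepsilon)}\,\log\log B\;+\;\log B\right)}.$$
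The vocabulary size drops out, and the window enters through its square root. This saving fails in the max-plus semiring, and it fails if forget gates may be negative.

## 1 Introduction

Weighted finite-state automata give a common description of many gated recurrent networks. Peng et al. (2018) call a recurrence *rational* when each dimension of its hidden state is the score of a WFSA, and they find that two or three states suffice for several elementwise architectures. The QRNN (Bradbury et al., 2017) is the exception in their analysis. Its gates read the last $K$ tokens, and their Proposition 11 simulates it by storing those tokens in the state. This takes $O(|\Sigma|^{K-1})$ states, and for that reason they regard the result as mainly conceptual. They give no lower bound.

In this work we determine how far that construction can be improved. For exact recovery, only the constant factor can: almost every QRNN with distinct embeddings needs $(1+o(1))|\Sigma|^{K-1}$ states per dimension (§4).

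Our main result concerns approximate recovery (Theorem 6). We show that a QRNN can be approximated, uniformly over all strings, by WFSAs that are far too small to store its window (§5). For constant error and pre-activations polynomial in $K$, they have $2^{O(\sqrt K\log\log K)}$ states, whatever the vocabulary. We then prove lower bounds that match up to a constant factor in the exponent, in the parameter range given in the abstract (§6).

The square root has the same origin as the quantum speedup for set disjointness (Buhrman et al., 1998; Razborov, 2003). Communication problems have inputs of a fixed length, while a WFSA must stay accurate forever. Handling this is the main new step in the upper bound. It also has a cost, the term $\log B$, which we prove necessary by a separate argument.

## 2 Background: WFSAs and QRNNs

This section fixes notation. Throughout, $\Sigma$ is finite, $|\Sigma|\ge2$, $K\ge2$, and $n=K-1$. We write $\log$ for the binary logarithm and $\sigma$ for the logistic sigmoid. All constants in $O$, $\Omega$ and $\Theta$ are absolute.

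**Definition 1** (WFSA). An $N$-state WFSA $\mathcal A$ consists of vectors $\lambda,\rho$ of length $N$ and an $N\times N$ matrix $A_\alpha$ for each $\alpha\in\Sigma$. Its score is
$$\mathcal A(x_1\dots x_t)=\lambda^\top A_{x_1}\cdots A_{x_t}\rho .$$

We use the real semiring except in §6.3. Transitions that consume no input can be absorbed into the matrices and vectors, so we omit them. The **Hankel matrix** of $g:\Sigma^*\to\mathbb R$ has entry $g(uv)$ in row $u\in\Sigma^*$ and column $v\in\Sigma^*$.

**Theorem 2** (Carlyle and Paz, 1971; Fliess, 1974). *The least number of states of a WFSA computing $g$ equals the rank of the Hankel matrix of $g$.*

The dimensions of a single-layer QRNN do not interact, so we study one at a time.

**Definition 3** (QRNN unit). A unit with window $K$ has biases $b,b'$ and functions $a_j,a'_j:\Sigma\to\mathbb R$ for $0\le j\le n$. Starting from $c_0=0$, it computes
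$$
\begin{aligned}
s_t&=b+\textstyle\sum_{j}a_j(x_{t-j}),& r_t&=\sigma(s_t),\\
s'_t&=b'+\textstyle\sum_{j}a'_j(x_{t-j}),& z_t&=\tanh(s'_t),\\
c_t&=(1-r_t)\,c_{t-1}+r_tz_t .
\end{aligned}
$$
Terms with $t-j\le0$ are omitted. We write $c(x)=c_{|x|}$. The unit is **$B$-bounded** if $|s_t|,|s'_t|\le B$ on all inputs.

This is the recurrence in Appendix A of Peng et al. (2018), with $\tanh$ as the nonlinearity. The forget gate is $1-r_t$, and it helps to read $r_t$ as the probability of a *reset* to $z_t$. The values $a_j(\alpha)$ and $a'_j(\alpha)$ are inner products of convolution weights with the embedding of $\alpha$.

## 3 The Size of a Rational Recurrence

We begin with an example (§3.1), which also supplies our lower bounds for approximation. We then state the main result (§3.2).

### 3.1 A Motivating Example

**Example 4.** Let $\Sigma=\{0,\dots,m\}$ and $\kappa\ge1$, and put $x_t=0$ for $t\le0$. Consider the unit
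$$s_t=\kappa\left(x_t+x_{t-n}-m-\tfrac12\right),\qquad z_t=-\tfrac23 .$$
It uses one-dimensional embeddings and is $\kappa(m+1)$-bounded.

Call position $t$ a **hit** if $x_t+x_{t-n}>m$. Let $h(x)$ be $1$ if $x$ has a hit, and $0$ otherwise. Each $r_t$ is within $e^{-\kappa/2}$ of the indicator of a hit at $t$, and $-\frac32c(x)=1-\prod_t(1-r_t)$. So if $|\mathcal A(x)-c(x)|\le\varepsilon$, then $g=-\frac32\mathcal A$ satisfies
$$|g(x)-h(x)|\le2\varepsilon\qquad\text{provided that }|x|\le\tfrac{\varepsilon}{2}e^{\kappa/2}.\tag{1}$$

For $m=1$ and $|u|=|v|=n$, the value $h(uv)$ is the OR of the $n$ bits $u_iv_i$. Computing it exactly takes at least $2^n-1$ states. However, OR is approximated by a polynomial of degree $O(\sqrt n)$ (Nisan and Szegedy, 1994). A WFSA can guess one monomial and check it without remembering the rest of $u$. To use this idea in general, we must handle soft gates that depend on the whole window, and we must keep errors from accumulating along the string.

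### 3.2 Counting States

**Definition 5** (state complexity). Let $N_\varepsilon(c)$ be the least number of states of a WFSA $\mathcal A$ with $|\mathcal A(x)-c(x)|\le\varepsilon$ for all $x\in\Sigma^*$. Let $N(K,B,\varepsilon)$ be the supremum of $N_\varepsilon(c)$ over all finite alphabets and all $B$-bounded units with window $K$.

**Theorem 6.** *There is a constant $C$ such that, for all $K\ge2$, $10^{-K}\le\varepsilon\le1/10$ and $B\ge C\log^2(K/\varepsilon)$,*
$$\log N(K,B,\varepsilon)=\Theta\left(\sqrt{K\log(1/\varepsilon)}\,\log\log B+\log B\right).$$

The theorem combines Propositions 9, 10 and 11. We assemble them at the end of §6.2.

## 4 Exact Recovery

This section treats $\varepsilon=0$. The construction of Peng et al. keeps two copies of the last $n$ tokens. Nearly a whole copy can be saved by remembering half of the window and guessing the other half. Essentially nothing more can be saved, because the forget gates form Cauchy matrices, which are nonsingular. Appendix A gives the details.

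**Proposition 7.** *Every unit with window $K$ satisfies*
$$N_0(c)\le|\Sigma|^{K-1}+4\,|\Sigma|^{\lfloor(K-1)/2\rfloor}.$$
*Suppose that $a_0$ and $a_n$ are injective, and that $c(u)\ne c(u')$ for some strings $u,u'$ with a common suffix of length $n$. Then*
$$N_0(c)\ge|\Sigma|^{K-1}.$$
*For any fixed distinct embeddings, these conditions hold for almost all weights and biases.*

## 5 Deriving Small WFSAs from QRNNs

We cut the input into blocks of $K$ positions. A block with $L\le K$ positions acts on the hidden state by $c\mapsto(1-R)c+U$, where
$$R=\sum_{i=1}^Lr_i\prod_{j=i+1}^L(1-r_j),\qquad U=\sum_{i=1}^Lr_iz_i\prod_{j=i+1}^L(1-r_j).\tag{2}$$
Here $R=1-\prod_i(1-r_i)$ is the probability that the block contains a reset, and $|U|\le R$.

Approximating $R$ and $U$ with a small additive error is not enough. A unit can remember for about $e^B$ steps, and the errors can add up over that time. The right requirement is that each block errs only in proportion to how much it forgets.

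**Lemma 8.** *Let $c_j=(1-R_j)c_{j-1}+U_j$ and $\tilde c_j=(1-\tilde R_j)\tilde c_{j-1}+\tilde U_j$, with $c_0=\tilde c_0=0$ and $|U_j|\le R_j\le1$. Suppose that $|\tilde R_j-R_j|$ and $|\tilde U_j-U_j|$ are at most $\eta R_j$, where $\eta\le1/2$. Then $|\tilde c_j-c_j|\le4\eta$ for all $j$.*

*Proof.* We have $|c_j|\le1$ and $|1-\tilde R_j|\le1-R_j/2$. The error $e_j=\tilde c_j-c_j$ satisfies
$$e_j=(1-\tilde R_j)e_{j-1}-(\tilde R_j-R_j)c_{j-1}+(\tilde U_j-U_j).$$
By induction, $|e_j|\le(1-R_j/2)\,4\eta+2\eta R_j=4\eta$. ∎

A small *relative* error for one sigmoid costs a factor polynomial in $B$, which we cannot afford for every gate. We therefore pay it only for the leading factor $r_i$ of each term in Equation 2.

The product that follows $r_i$ is replaced by a polynomial in the gates, of degree $O(\sqrt{K\log(1/\varepsilon)})$. That polynomial only has to be evaluated with a small *additive* error, and this costs a factor of $O(\log B)$ per degree. Appendix B carries out this plan.

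**Proposition 9.** *Let $K\ge2$, $B\ge4$ and $0<\varepsilon\le1/10$, and put $D=\min\{K,\sqrt{K\log(1/\varepsilon)}\}$. Then*
$$N(K,B,\varepsilon)\le(B/\varepsilon)^{O(1)}\,(\log B)^{O(D)}.$$

A $d$-dimensional layer is approximated in every coordinate by $d$ such WFSAs.

## 6 Lower Bounds

The two terms in Theorem 6 have different causes. The first comes from wide windows (§6.1), and the second from long strings (§6.2). In §6.3 we show that two natural variants lose the square root.

### 6.1 Wide Windows

On strings of length $2n$, Example 4 computes an OR of $n$ comparisons between numbers of size up to $m$. Comparisons are hard only under a nonuniform distribution. We choose one that is regular enough for the pattern matrix method (Sherstov, 2011; Lee and Zhang, 2010) to apply. The proof is in Appendix C.

**Proposition 10.** *There is a constant $K_0$ with the following property. Let $K\ge K_0$, $10^{-K}\le\varepsilon\le1/10$, $m\ge2$ and $\kappa\ge2\ln(4K/\varepsilon)$. Any WFSA that is within $\varepsilon$ of Example 4 on all strings of length $2n$ has at least*
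$$(\log 2m)^{\Omega\left(\sqrt{K\log(1/\varepsilon)}\right)}$$
*states.*

### 6.2 Long Strings

Now let $K=2$. The Hankel matrix of $h$ is then a greater-than matrix with at most $m+2$ distinct rows. Such a matrix can be approximated entrywise, to constant error, with rank polylogarithmic in $m$ (Alon et al., 2013). Its approximate rank therefore cannot explain a cost polynomial in $m$.

We use the length of the strings instead. Plant a pair of tokens at a random place in a long random string without hits. If the pair is not a hit, the distribution of the string barely changes, so the expected score barely changes either. This makes the error on such pairs tiny while at most squaring the rank. A determinant argument then applies (Appendix D).

**Proposition 11.** *For all $K\ge2$, $0<\varepsilon\le1/10$ and sufficiently large $B$,*
$$N(K,B,\varepsilon)=\Omega\left((B/\log B)^{1/4}\right).$$

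*Proof of Theorem 6.* In the stated range, $\log(1/\varepsilon)=O(\sqrt{K\log(1/\varepsilon)})$, so Proposition 9 gives the upper bound. Proposition 11 gives $\log N=\Omega(\log B)$. If $K<K_0$, this already dominates the other term. If $K\ge K_0$, apply Proposition 10 with $\kappa=\sqrt B$ and $m=\lfloor\sqrt B\rfloor-1$. This unit is $B$-bounded, and the hypotheses hold when $C$ is large. The larger of the two lower bounds is at least half their sum. ∎

### 6.3 Alternative Semirings and Gates

Peng et al. also use the max-plus semiring. There, approximation does not even remove the dependence on the vocabulary. The square root is also lost if the forget gate can be negative, since the unit can then compute a parity in place of an OR (Appendix E).

**Proposition 12.** *In Example 4, let $m\ge1$ and $\kappa\ge2\ln(40K)$.*

1. *Any max-plus WFSA within $1/10$ of the unit has at least $|\Sigma|^{K-2}/K$ states.*
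2. *Let $m=1$, and change the update to $c_t=f_tc_{t-1}+(1-f_t)z_t$ with $f_t=\tanh(-s_t)$. Any real WFSA within $1/10$ of this recurrence has at least $\frac49\,2^{K-1}-1$ states.*

Table 1 compares the settings on one family of units.

| Semiring | Error | States | Section |
|---|---|---|---|
| real | $0$ | $2^{\Theta(K\log K)}$ | §4 |
| max-plus | $1/10$ | $2^{\Omega(K\log K)}$ | §6.3 |
| real | $1/10$ | $2^{\Theta(\sqrt K\log\log K)}$ | §5, §6.1 |

*Table 1: States needed for Example 4 with $m=K$ and $\kappa=2\ln(40K)$, as $K\to\infty$.*

**Discussion.** Theorem 6 is a worst case over alphabets. For a fixed alphabet of at least three symbols and $K\ge K_0$, Propositions 9 and 10 still determine the first term up to the factor $\log\log B$. We do not know whether that factor is then needed. We count states only and do not restrict the precision of the weights. The constants are not optimized, and we make no claim about multilayer networks.

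## 7 Related Work

**Rational recurrences.** Schwartz et al. (2018) and Peng et al. (2018) relate convolutional and recurrent networks to WFSAs. Merrill et al. (2020) use Hankel rank to separate saturated LSTMs from QRNNs, and Merrill et al. (2026) connect recent linear RNNs to WFSAs and circuit classes. Svete and Cotterell (2023) bound the size of RNNs that simulate automata, which is the converse direction. We know of no earlier lower bound on the WFSA size of a QRNN, and of no earlier approximation that improves on storing the window.

**Approximate degree and rank.** The $\sqrt n$ behavior of set disjointness is due to Buhrman et al. (1998), Razborov (2003), and Aaronson and Ambainis (2005). For constant error, Razborov's bound already gives $2^{\Omega(\sqrt K)}$ states for Example 4 with $m=1$.

The small-error degree of OR was determined by Buhrman et al. (1999), following Kahn et al. (1996). Sherstov (2018) gives explicit approximants with small coefficients, and our Lemma 13 is a variant of these constructions. Sampling from a Fourier representation is Maurey's method, as used by Barron (1993).

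Appendix C adapts the dual witnesses of Sherstov (2011), Shi and Zhu (2009), and Lee and Zhang (2010). Ben-David et al. (2018) study OR compositions with general inner functions. Hilbert-type matrices are known witnesses for a single comparison (Mathias, 1993; Srinivasan and Yehudayoff, 2023). All of these results concern inputs of a fixed size.

## 8 Conclusion

We studied how many WFSA states one dimension of a single-layer QRNN requires. Exact recovery almost always needs as many states as storing the window. Approximate recovery of a bounded unit does not, even when it must hold on strings of every length. In the range of Theorem 6, we determined its worst-case cost up to a constant factor in the exponent.

## Appendix A: Proof of Proposition 7

Let $q=|\Sigma|$. If $u$ ends in $y\in\Sigma^n$, then
$$c(uv)=c(u)F(y,v)+G(y,v),\tag{3}$$
where $F(y,v)>0$ is the product of the forget gates along $v$. Both $F$ and $G$ depend only on $y$ and $v$.

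**Upper bound.** Let $i=\lfloor n/2\rfloor$ and $j=n-i$. Delete the Hankel rows with $|u|<i$ and the columns with $|v|<j$. There are at most $q^i+2q^{j-1}\le3q^i$ of them.

For a remaining entry, let $y\in\Sigma^i$ be the suffix of $u$, and write $v=wv'$ with $|w|=j$. By Equation 3,
$$c(uv)=c(uw)F(yw,v')+G(yw,v').$$
The first term has rank at most one for each of the $q^n$ pairs $(y,w)$. The second depends on $u$ only through $y$, so it has rank at most $q^i$. The Hankel rank is thus at most $q^n+4q^i$, and Theorem 2 applies.

**Lower bound.** By Equation 3, $c(uy)\ne c(u'y)$ for every $y\in\Sigma^n$. Hence the difference of rows $uy$ and $u'y$ is a nonzero multiple of $F(y,\cdot)$. It suffices to show that $F$ is nonsingular on $\Sigma^n\times\Sigma^n$.

This matrix equals $\Phi^n$, where $\Phi(\alpha w,w\beta)$ is the forget gate on the window $\alpha w\beta$, for $\alpha,\beta\in\Sigma$ and $w\in\Sigma^{n-1}$. All other entries of $\Phi$ are zero. After permuting rows and columns, $\Phi$ is block diagonal, with one block for each $w$:
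$$\Phi(\alpha w,w\beta)=\frac{X_\alpha}{X_\alpha+Y_\beta},\qquad X_\alpha=e^{-a_n(\alpha)},\quad Y_\beta=e^{a_0(\beta)+b_w}.$$
Here $b_w$ collects the bias and the contribution of $w$. The $X_\alpha$ are distinct and positive, and so are the $Y_\beta$. Each block is therefore a Cauchy matrix with rescaled rows, and is nonsingular.

**Almost all weights.** With distinct embeddings, injectivity fails only on finitely many hyperplanes. The difference $c(\alpha^{n+1})-c(\alpha^n)$ is analytic in the parameters. It is nonzero when the convolution weights vanish and $b'\ne0$, so it is nonzero almost everywhere. ∎

## Appendix B: Proof of Proposition 9

Put $\eta=\varepsilon/24$ and $\ell=\min\{K,\lceil\log(1/\eta)\rceil\}$, so that $\sqrt{K\ell}=O(D)$. Since $D\ge\sqrt K$, factors polynomial in $K$ are absorbed by $(\log B)^{O(D)}$.

### B.1 Three Ingredients

For a real polynomial $p$, let $\|p\|$ be the sum of the absolute coefficients of $y\mapsto p(Ky)$. This norm is submultiplicative.

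**Lemma 13.** *There is a polynomial $p$ with $p(0)=1$, $\sum_{x=1}^K|p(x)|\le\eta$, $\deg p=O(D)$ and $\|p\|=2^{O(D)}$.*

*Proof.* Let $p_0(x)=\prod_{j=1}^\ell(1-x/j)$. Since $1+t^2\le e^t$ for $t\ge0$,
$$\|p_0\|\le\exp\Big(\sum_{j\le\ell}\sqrt{K/j}\Big)\le e^{2\sqrt{K\ell}}.$$
If $\ell=K$, take $p=p_0$. Otherwise let $k=\lceil3\sqrt{K/\ell}\,\rceil$, let $T_k$ be the Chebyshev polynomial of degree $k$, and set
$$w(x)=\frac{K\,\bigl(1-T_k(1-2x/K)\bigr)}{2k^2x},\qquad p=p_0\,w^{\ell+2}.$$
As $T_k(1)=1$ and $T_k'(1)=k^2$, the function $w$ is a polynomial with $w(0)=1$. As $|T_k|\le1$ on $[-1,1]$, we have $0\le w(x)\le\ell/(9x)$ on $(0,K]$.

The polynomial $p$ vanishes at $1,\dots,\ell$. For integers $\ell<x\le K$, we have $|p_0(x)|=\binom{x-1}{\ell}\le(ex/\ell)^\ell$, so $|p(x)|\le3^{-\ell}\ell^2/x^2$. These values sum to at most $3^{-\ell}\ell\le2^{-\ell}\le\eta$.

Finally, the recurrence $T_{k+1}(t)=2tT_k(t)-T_{k-1}(t)$ shows that the absolute coefficients of $T_k(1-2y)$ sum to at most $7^k$. So $\|w\|\le7^k$. Both size bounds follow from $k(\ell+2)=O(\sqrt{K\ell})$. ∎

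Write $\xi=(s_1,\dots,s_L,s'_1,\dots,s'_L)$ for the pre-activations of a block. An **atom** is the exponential of a complex affine function of $\xi$, with modulus at most $1$ on the cube $[-B,B]^{2L}$. A function has **weight** at most $W$ if it equals $W\,\mathbb E[\varphi]$ on the cube, for some random atom $\varphi$. Weight is subadditive, by taking mixtures. It is submultiplicative, by multiplying independent atoms. Multiplying by a scalar $\gamma$ scales it by $|\gamma|$.

**Lemma 14.** *The functions $\sigma(s_i)$ and $\tanh(s'_i)$ have weight $O(\log B)$.*

*Proof.* The function $\Delta(s)=\sigma(s)-\sigma(s-B)$ is the convolution of $\sigma'$ with the indicator of $[0,B]$. Its Fourier transform therefore satisfies
$$|\hat\Delta(\omega)|\le\frac{\pi\omega}{\sinh\pi\omega}\,\min\{B,2/|\omega|\},$$
which has integral $O(\log B)$. By Fourier inversion, $\Delta$ has weight $O(\log B)$. Direct calculation gives
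$$\sigma(s)=\Delta(s)\,\frac{1+e^{s-B}}{1-e^{-B}},$$
and $e^{s-B}$ is an atom. This proves the claim for $\sigma$. For $\tanh s=2\sigma(2s)-1$, use the same argument with $2B$ in place of $B$. ∎

**Lemma 15.** *There is a real polynomial $\tilde\sigma$ of degree $O\bigl(B^2+B\log(K/\eta)\bigr)$ with $|\tilde\sigma-\sigma|\le(\eta/K)\,\sigma$ on $[-B,B]$.*

*Proof.* We use Bernstein's theorem (Trefethen, 2013, Theorem 8.2). Suppose a function is analytic and bounded by $1$ inside the ellipse with foci $\pm1$ whose semiaxes sum to $\varrho>1$. Then its Chebyshev truncation of degree $k$ has error at most $2\varrho^{-k}/(\varrho-1)$ on $[-1,1]$.

For $|\operatorname{Im}s|\le1$ we have $\operatorname{Re}e^{-s}>0$, so $|\sigma(s)|\le1$. The theorem thus applies to $y\mapsto\sigma(By)$ with $\varrho=1+1/B$, and gives error at most $2Be^{-k/(2B)}$. Since $\sigma\ge e^{-B}/2$ on $[-B,B]$, it suffices to take $k=\lceil2B(B+\ln(4BK/\eta))\rceil$. ∎

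### B.2 The Construction

**Rounding.** Round every $a_j(\alpha)$ and $a'_j(\alpha)$ to the nearest multiple of $\eta/K$. Each pre-activation moves by at most $\eta/2$. Both $\ln\sigma$ and $\tanh$ are $1$-Lipschitz, so $r_t$ and $r_tz_t$ move by at most $2\eta r_t$. By Lemma 8, applied to single positions, $c$ moves by at most $8\eta$.

From now on we work with the rounded unit, and rename $B+1$ as $B$. For each $L\le K$, the vectors $\xi$ that can occur lie in a finite subset $\Gamma_L$ of the cube, with $|\Gamma_L|\le(2BK/\eta+1)^{2K}$. This bound does not involve $\Sigma$.

**Lowering the degree.** Fix $L$. Let $Y_1,\dots,Y_L$ be independent bits with $\Pr[Y_i=1]=r_i$, and let $Y_{>i}=\sum_{j>i}Y_j$. Then
$$R=\Pr[Y\ne0],\qquad U=\mathbb E\sum_iY_iz_i\,\mathbf 1[Y_{>i}=0].$$
With $p$ from Lemma 13, define
$$P_i=\mathbb E\,p(Y_{>i}),\qquad U^*=\sum_ir_iz_iP_i=\mathbb E\sum_iY_iz_i\,p(Y_{>i}).$$
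For fixed $Y$, the numbers $Y_{>i}$ with $Y_i=1$ are distinct. So the sums inside the expectations for $U$ and $U^*$ differ by at most $\sum_{x=1}^K|p(x)|\le\eta$. They agree when $Y=0$. Hence
$$|U^*-U|\le\eta R.\tag{4}$$

**Sampling.** Expanding the power shows that $\mathbb E\,(Y_{>i}/K)^k$ is $K^{-k}$ times a sum of at most $K^k$ products, each of at most $k$ gates $r_j$. By Lemmas 13 and 14, $z_iP_i$ has weight at most
$$W=\|p\|\cdot O(\log B)^{\deg p+1}=(\log B)^{O(D)}.$$
Write $z_iP_i=W\,\mathbb E[\varphi]$, and let $F_i$ be the average of $M$ independent copies of $W\operatorname{Re}\varphi$. By Hoeffding's inequality, at each point of $\Gamma_L$,
$$\Pr\bigl[\,|F_i-z_iP_i|>\eta/K\,\bigr]\le2\exp\left(-\frac{M\eta^2}{2K^2W^2}\right).$$
Take $M=\lceil2K^2W^2\eta^{-2}\ln(4|\Gamma_L|)\rceil$. By a union bound, some outcome has $|F_i-z_iP_i|\le\eta/K$ on all of $\Gamma_L$. Fix such an outcome for each $i$. Since $|P_i|\le1$, we also have $|F_i|\le2$ on $\Gamma_L$.

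Now define
$$\tilde U=\sum_i\tilde\sigma(s_i)F_i .$$
By Lemma 15 and $r_i\le R$, on $\Gamma_L$ we have
$$|\tilde U-U^*|\le\sum_i(3\eta/K)\,r_i\le3\eta R.$$
With Equation 4, this gives $|\tilde U-U|\le4\eta R$. The same construction with every $z_i$ replaced by $1$ gives $\tilde R$ with $|\tilde R-R|\le4\eta R$. For $L=0$, put $\tilde R=\tilde U=0$.

Define $\tilde c(x)$ by cutting $x$ into blocks of length $K$, the last possibly shorter, and applying $c\mapsto(1-\tilde R)c+\tilde U$ block by block, starting from $0$. By Lemma 8, $\tilde c$ is within $16\eta$ of the rounded unit. It is therefore within $24\eta=\varepsilon$ of the original unit, on every string.

**Counting states.** The **split rank** of a function $F$ on $\mathbb R^{2L}$ is the rank of the kernel $(\xi,\xi')\mapsto F(\xi+\xi')$. It is subadditive and submultiplicative. The real part of an atom has split rank at most $2$. A polynomial of degree $k$ in one coordinate has split rank at most $k+1$. So all the functions $\tilde R$ and $\tilde U$ have split rank at most
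$$S=2K(\deg\tilde\sigma+1)\max_LM=(B/\varepsilon)^{O(1)}(\log B)^{O(D)}.$$

Partition the Hankel matrix of $\tilde c$ into $K(2K+1)$ submatrices, according to $|u|\bmod K$ and $\min\{|v|,2K\}$. Fix one submatrix. Number the blocks of $uv$ so that block 1 is the first one after the complete blocks of $u$. Then:

- The state $\gamma(u)$ before block 1 depends only on $u$.
- Blocks 1 and 2 have fixed lengths, possibly zero. Their pre-activation vectors have the form $\xi(u)+\xi'(v)$.
- All windows in later blocks lie inside $v$, so these blocks together apply a map $c\mapsto E(v)c+E'(v)$.

Consequently,
$$\tilde c(uv)=E(v)\Big[(1-\tilde R_2)\big((1-\tilde R_1)\gamma(u)+\tilde U_1\big)+\tilde U_2\Big]+E'(v).$$
This submatrix has rank at most $(S+1)(2S+1)+S+1=2(S+1)^2$. By Theorem 2, $\tilde c$ is computed by a WFSA with at most $2K(2K+1)(S+1)^2$ states. ∎

## Appendix C: Proof of Proposition 10

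For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $|\cdot|$ is the entrywise absolute value. We use the standard inequality
$$\langle\Psi,M\rangle\le\|\Psi\|\,\sqrt{\operatorname{rank}M}\,\|M\|_F.\tag{5}$$

We also use the following result (Buhrman et al., 1999; see de Wolf, 2008, Theorem 1). For $2^{-k}\le\delta\le1/3$, the least degree of a real polynomial that is within $\delta$ of the $\{0,1\}$-valued OR of $k$ bits is $\Theta(\sqrt{k\log(1/\delta)})$.

**One comparison.** For $y,y'\in\{0,\dots,m-1\}$, let
$$H(y,y')=\frac1{m\sin\big(\pi(y-y'+\frac12)/m\big)}=\frac{-\mathrm i}{m}\sum_{j=0}^{m-1}e^{2\pi\mathrm i\,(j+\frac12)(y-y'+\frac12)/m}.$$
The second form follows by summing the geometric series. It writes $H=V\Theta V^*$, where $V_{yj}=m^{-1/2}e^{2\pi\mathrm i(j+1/2)y/m}$ is unitary and $\Theta$ is diagonal with entries of modulus one. So $H$ is orthogonal. Also, $H(y,y')>0$ exactly when $y\ge y'$.

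The matrix $|H|$ is circulant, so its spectral norm equals its row sum $\Lambda$. From $\sin t\le t$ we get $\Lambda\ge\frac1\pi\ln(2m+1)$. The rows of $H$ are unit vectors with entries of modulus at most $1/(m\sin\frac{\pi}{2m})\le1/\sqrt2$, so $\Lambda\ge\sqrt2$. Together these give
$$\log2m\le5\Lambda\le\Lambda^6.\tag{6}$$

To balance the comparison, add signs $e,e'\in\{\pm1\}$ and put
$$G\big((y,e),(y',e')\big)=ee'H(y,y').$$
Then $\|G\|=2$, the spectral norm of $|G|$ is $2\Lambda$, and $G|G|^\top=G^\top|G|=0$. The positive entries of $G$ sum to $2m\Lambda$, and the negative entries sum to $-2m\Lambda$.

**Encoding.** We encode a row $(y,e)$ and a column $(y',e')$ by four tokens each, in slots indexed by $(\tau,\tau')\in\{\pm1\}^2$.

- The row token is $0$ if $\tau\ne e$. Otherwise it is $y+1$ when $\tau\tau'=1$, and $m-y$ when $\tau\tau'=-1$.
- The column token is $0$ if $\tau'\ne e'$. Otherwise it is $m-y'$ when $\tau\tau'=1$, and $y'$ when $\tau\tau'=-1$.

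The two tokens can sum to more than $m$ only in slot $(e,e')$. They do so exactly when the entry of $G$ is positive.

Let $k=\lfloor n/4\rfloor$. Encode $k$ rows $X=(X_1,\dots,X_k)$ as $u\in\Sigma^n$, and $k$ columns $X'$ as $v\in\Sigma^n$, padding at the end with zeros. Then $h(uv)$ is the OR of the $k$ events $G(X_i,X'_i)>0$.

Suppose that the WFSA has $N$ states. Let $\varepsilon'\in[\varepsilon,1/10]$ satisfy $\varepsilon'\ge2^{-k}$. We fix its value at the end. By Equation 1, the matrix $M(X,X')=g(uv)$ is entrywise within $2\varepsilon'$ of $h(uv)$. It has rank at most $N$, and $\|M\|_F\le2(2m)^k$.

**The witness.** Let $d$ be the least degree that approximates OR on $k$ bits within $3\varepsilon'$. View OR as a function on $\{\pm1\}^k$, with $+1$ meaning true. By linear programming duality, there is a function $\psi$ on $\{\pm1\}^k$ with
$$\sum_\theta|\psi(\theta)|=1,\qquad\sum_\theta\psi(\theta)\,\mathrm{OR}(\theta)\ge3\varepsilon',\qquad\psi(\theta)=\sum_{|I|\ge d}\hat\psi_I\prod_{i\in I}\theta_i .$$
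The first condition gives $|\hat\psi_I|\le2^{-k}$. Define
$$\Psi(X,X')=\psi\big(\operatorname{sign}G(X_1,X'_1),\dots,\operatorname{sign}G(X_k,X'_k)\big)\prod_i|G(X_i,X'_i)| .$$
Under the weights $\prod_i|G(X_i,X_i')|$, every sign pattern has total mass $(2m\Lambda)^k$. Hence
$$\langle\Psi,M\rangle\ge(3\varepsilon'-2\varepsilon')(2m\Lambda)^k.$$

On the other hand, $\Psi=\sum_{|I|\ge d}\hat\psi_IG_I$, where $G_I$ is the tensor product with factor $G$ for $i\in I$ and factor $|G|$ otherwise. For $I\ne J$ we have $G_IG_J^\top=G_I^\top G_J=0$. So
$$\|\Psi\|=\max_I|\hat\psi_I|\,\|G_I\|\le\Lambda^{k-d}.$$
Equation 5 now gives
$$N\ge\tfrac14\,\varepsilon'^2\Lambda^{2d}.\tag{7}$$

**Choosing $\varepsilon'$.** Let $\ell'=\log(1/\varepsilon')$, which exceeds $3$. The degree bound gives $d\ge c_1\sqrt{k\ell'}$ for a constant $c_1>0$. Put $\gamma=\min\{1,(c_1/6)^2\}$, and choose $K_0$ so that $\gamma k\ge4$. Take $\ell'=\min\{\log(1/\varepsilon),\gamma k\}$, which meets our requirements on $\varepsilon'$.

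Then $d\log\Lambda\ge d/2\ge3\ell'\ge2\ell'+2$, so Equation 7 yields $N\ge\Lambda^d$. Since $\log(1/\varepsilon)=O(k)$, we have $\ell'=\Omega(\log(1/\varepsilon))$, and so $d=\Omega(\sqrt{K\log(1/\varepsilon)})$. Equation 6 completes the proof. ∎

## Appendix D: Proof of Proposition 11

A unit with window $2$ is also a unit with window $K$, and $N(K,B,\varepsilon)$ is nonincreasing in $\varepsilon$. So we may take $K=2$ and $\varepsilon=1/10$. For $m\ge2$, use Example 4 with
$$T=\left\lceil(m+1)^2(m!)^2(7/3)^{2m}\right\rceil,\qquad\kappa=2\ln(60T).$$
This unit is $O(m^2\log m)$-bounded. It therefore suffices to show that an approximating WFSA with $N$ states has $N^2+1\ge m$.

Let $(\lambda,\{A_\alpha\},\rho)$ compute the rescaled score $g$. By Equation 1, $|g-h|\le1/5$ on strings of length $3T$. Consider strings made of $T$ triples $\alpha\beta0$. Call a triple *safe* if $\alpha+\beta\le m$, and let $Q\le(m+1)^2$ be the number of safe triples. Such a string has no hit exactly when all its triples are safe.

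Let $x$ consist of $T$ independent, uniformly random safe triples. Obtain $x^{\alpha\beta}$ by overwriting a uniformly chosen triple with $\alpha\beta0$. Define
$$M(\alpha,\beta)=\mathbb E\,g(x^{\alpha\beta})-\mathbb E\,g(x).$$

**The rank is small.** Let $\bar A$ be the average of $A_\alpha A_\beta A_0$ over the safe triples. Then
$$\mathbb E\,g(x^{\alpha\beta})=\operatorname{tr}(A_\alpha A_\beta Z),\qquad Z=\frac1T\sum_{i=0}^{T-1}A_0\bar A^{\,T-1-i}\rho\,\lambda^\top\bar A^{\,i}.$$
This is an inner product in dimension $N^2$ between a vector depending on $\alpha$ and a vector depending on $\beta$. So $\operatorname{rank}M\le N^2+1$.

**The rank is large.** If $\alpha+\beta>m$, then $x^{\alpha\beta}$ always has a hit, so $3/5\le M(\alpha,\beta)\le7/5$.

If $\alpha+\beta\le m$, the law of $x^{\alpha\beta}$ has density $Q\nu/T$ with respect to the law of $x$, where $\nu$ counts the triples equal to $\alpha\beta0$. This density has mean $1$ and variance $(Q-1)/T$. Since $|g(x)|\le1/5$, the Cauchy–Schwarz inequality gives
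$$|M(\alpha,\beta)|\le\frac15\sqrt{\frac QT}\le\delta:=\frac{(3/7)^m}{5\,m!}.$$

Consider the $m\times m$ matrix with entries $M(i,m+1-j)$, for $1\le i,j\le m$. Its entries on and below the diagonal lie in $[3/5,7/5]$, and the others have modulus at most $\delta$. In the determinant, the identity permutation contributes at least $(3/5)^m$. Every other permutation uses an entry above the diagonal, so together they contribute at most $m!\,(7/5)^m\delta=\frac15(3/5)^m$ in modulus. The determinant is nonzero, and $\operatorname{rank}M\ge m$. ∎

## Appendix E: Proof of Proposition 12

**Part 1.** Equation 1 uses only the values of the scores, so $g=-\frac32\mathcal A$ is within $1/5$ of $h$ on strings of length $2n$.

Let $\mathcal U\subseteq\Sigma^n$ consist of the strings with the most common sum of tokens. Then
$$|\mathcal U|\ge\frac{(m+1)^n}{nm+1}\ge\frac{|\Sigma|^{K-2}}K.$$
For $u\in\mathcal U$, define $\bar u$ by $\bar u_i=m-u_i$. The string $u\bar u$ has no hit. For distinct $u,v\in\mathcal U$, the string $u\bar v$ has a hit, because $u_i>v_i$ for some $i$.

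For each $u\in\mathcal U$, choose a best path for $u\bar u$, and record its state after $u$. Suppose that distinct $u$ and $v$ record the same state. Exchanging the second halves of their paths gives
$$\mathcal A(u\bar v)+\mathcal A(v\bar u)\ge\mathcal A(u\bar u)+\mathcal A(v\bar v).$$
Multiplying by $-3/2$ yields
$$8/5\le g(u\bar v)+g(v\bar u)\le g(u\bar u)+g(v\bar v)\le2/5,$$
a contradiction. So there are at least $|\mathcal U|$ states.

**Part 2.** Here $1+\frac32c(x)=\prod_tf_t$. Each $f_t$ is within $2e^{-\kappa}$ of $-1$ at a hit, and within $2e^{-\kappa}$ of $+1$ elsewhere. For $u,v\in\{0,1\}^n$, the matrix $M(u,v)=1+\frac32\mathcal A(uv)$ is therefore entrywise within $\frac3{20}+4ne^{-\kappa}\le\frac15$ of the Hadamard matrix $\Psi(u,v)=(-1)^{\sum_iu_iv_i}$.

If $\mathcal A$ has $N$ states, then $\operatorname{rank}M\le N+1$. Since $\|\Psi\|=2^{n/2}$, Equation 5 gives
$$\tfrac45\,4^n\le2^{n/2}\,\sqrt{N+1}\cdot\tfrac65\,2^n .$$
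Hence $N+1\ge\frac49\,2^n$. ∎
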